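# WHEN IS ALMOST EVERY SEMI-INFINITE INEQUALITY SYSTEM FINITE?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider systems $\{f_t(x)\ge b_t,\ t\in T\}$, where $(T,\rho)$ is a compact metric space, $b\in C(T)$, and $f_t(x)$ is Lipschitz in $t$, uniformly in $x$. No convexity is assumed. We characterize the spaces $T$ for which, whatever the family $(f_t)$, the system is equivalent to a finite subsystem for almost every $b$ in the sense of prevalence. They are the countable unions of sets satisfying Talagrand's uniform chaining condition for the metric $\sqrt\rho$. As a consequence, families bounded in $C^{n,\alpha}$, $\alpha>0$, on a cube of $\mathbb R^n$ almost always have the same residual function as a finite system; this fails for $C^n$. If the constraints are max-type or other fixed piecewise affine combinations of functions with locally uniform $C^{n,\alpha}$ bounds, then almost every system is metrically regular at all its solutions, for an arbitrary index set.

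**Key words:** *semi-infinite systems, max-type functions, finite reduction, prevalence, metric regularity, generic chaining*

**Mathematics Subject Classification:** *90C34, 90C31, 49J53, 28C20*

## 1 Introduction

Abstract convexity, as developed by Rubinov [18], describes nonconvex sets by infinitely many inequalities built from simple functions. López and Vera de Serio [13] studied the stability of such descriptions for the *max-type functions* $\max_i a_ix_i$ on $\mathbb R^n_+$. For finite systems they proved that stable consistency is equivalent to metric regularity at every solution [13, Corollary 5.10]. For infinite systems they obtained metric regularity only at strictly positive solutions, or under a lower bound on the nonzero coefficients. The linear theory has a similar divide, since polyhedrality and Hoffman's error bound are lost in the passage to infinite systems [7].

We ask how often an infinite system really needs infinitely many inequalities. Consider

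$$\sigma=\{f_t(x)\ge b_t,\ t\in T\},\qquad x\in X,$$

with solution set $F$ and *residual function* $\sup_{t\in T}(b_t-f_t(x))$. We say that the family $(f_t)$ is *$L$-Lipschitz in $t$*, for a metric $\rho$ on $T$, if

$$|f_t(x)-f_{t'}(x)|\le L\rho(t,t')\quad\text{for all }t,t'\in T,\ x\in X. \tag{1.1}$$

The Farkas lemma of [13, Proposition 3.2] shows that, up to limits, the consequences of a max-type system come from its inequalities one at a time. We use this elementary kind of redundancy for general families. Under (1.1), the inequality $t'$ implies the inequality $t$ as soon as $b_{t'}>b_t+L\rho(t,t')$.

The main result, Theorem 4.4, determines the compact metric spaces $T$ such that, for every family satisfying (1.1), almost every $b\in C(T)$ gives a system equivalent to a finite subsystem. This happens if and only if $T$ is a countable union of sets on each of which a series

$$\sum_{k\ge0}\big(2^k\rho(t,T_k)\big)^{1/2},\qquad T_k\subset T,\quad 1\le |T_k|\le 2^{2^k}, \tag{1.2}$$

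converges uniformly. The condition holds for all compact subsets of Euclidean spaces and for many infinite-dimensional families of functions. "Almost every" refers to prevalence among continuous or bounded right-hand sides. We make no claim about right-hand sides that are smooth in $t$.

The classical reduction approach [9] is local in $x$ and needs smooth dependence on $t$. Generic regularity of constraints has been proved for finitely many smooth functions [19], for countable compact index sets and smooth families indexed by compact manifolds [2, 3], and for stratifiable or definable data [4, 11]. Our finite reduction gives generic metric regularity for arbitrary index sets and for nonsmooth constraints such as maxima of functions with locally uniform $C^{n,\alpha}$ bounds.

The closest precedents for the finiteness itself are probabilistic and one-dimensional. The concave majorant of Brownian motion is piecewise linear away from the origin [8], and Abramson and Evans [1] proved that Brownian motion with linear drift meets its Lipschitz minorant in a discrete set. Our sufficiency proof is a multiscale relative of the isolation lemma [17], and it borrows the use of exponential shifts from Miller, Peng and Xu [15]. The necessity proof combines Talagrand's trees [20] with McFadden's nested logit model [14].

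Section 2 fixes the notation and recalls Talagrand's theorem. Section 3 proves the finite reduction. Section 4 proves the converse and gives a counterexample of class $C^n$. Section 5 deals with metric regularity and error bounds.

## 2 Notation and Preliminary Results

Unless otherwise stated, $(T,\rho)$ is a nonempty compact metric space. The spaces $C(T)$ and $\ell^\infty(T)$ carry the supremum norm, and *usc* means upper semicontinuous.

A subset of a Banach space $Y$ is *shy* if it lies in a Borel set $B$ for which some Radon probability measure $\mu$ satisfies $\mu(B-y)=0$ for all $y\in Y$. Countable unions of shy sets are shy, and in finite dimensions the shy sets are the Lebesgue null sets [5, 10]. A property is *prevalent*, or holds for *almost every* $y$, if it fails only on a shy set.

For a bounded usc function $u:T\to\mathbb R$ and $L>0$, the set of *undominated indices* is

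$$E_L(u):=\{t\in T\mid u(t')\le u(t)+L\rho(t,t')\ \text{ for all }t'\in T\}.$$

These are the points that appear in Ekeland's variational principle. The set $E_L(u)$ is compact and increases with $L$.

**Lemma 2.1.** *(i) Under (1.1), for every $x$, all maximizers of $t\mapsto u(t)-f_t(x)$ belong to $E_L(u)$.*

*(ii) In the space of bounded usc functions with the uniform distance, those $u$ for which every $E_L(u)$ is finite form a Borel set.*

*Proof.* (i) If $t$ is a maximizer, then $u(t')-u(t)\le f_{t'}(x)-f_t(x)\le L\rho(t,t')$.

(ii) For positive integers $L,m,q$, the set of those $u$ for which $E_L(u)$ contains $m$ points at mutual distances at least $1/q$ is closed, by compactness and upper semicontinuity. Countable unions and intersections give the assertion. □

**Definition 2.2.** A set $S\subset T$ is *thin* if the sets $T_k$ can be chosen so that (1.2) converges uniformly on $S$. A set is *countably thin* if it is a countable union of thin sets.

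The closure of a thin set is thin, because the terms of (1.2) are continuous. Let $N(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ covering $T$. The following is the usual comparison with Dudley's integral, written for $\sqrt\rho$.

**Proposition 2.3.** *If $\int_0^\infty(\varepsilon^{-1}\log N(\varepsilon))^{1/2}\,d\varepsilon<\infty$, then $T$ is thin.*

*Proof.* Put $e_k:=\inf\{\varepsilon\mid N(\varepsilon)\le2^{2^k}\}$. If $\varepsilon<e_k$, then $\log N(\varepsilon)>2^k\log2$. Hence

$$\sum_{k:\ e_k>\varepsilon}2^{k/2}\le C(\log N(\varepsilon))^{1/2}.$$

Multiplying by $\varepsilon^{-1/2}$ and integrating gives $\sum_k(2^ke_k)^{1/2}<\infty$. Take for $T_k$ the centers of a smallest cover by balls of radius $e_k+4^{-k}$. □

In particular, compact subsets of $\mathbb R^d$ are thin. Let $Q\subset\mathbb R^n$ be a cube and $0<\alpha\le1$. For the uniform distance, a bounded subset of $C^{n,\alpha}(Q)$ satisfies $\log N(\varepsilon)\le C\varepsilon^{-n/(n+\alpha)}$ [12], so its closure is thin too.

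**Definition 2.4.** A *separated tree* in $T$ is a finite rooted tree whose leaves are distinct points of $T$, and whose inner nodes $v$ have $K_v\ge2$ children and carry numbers $s_v>0$ such that:

- $\rho(t,t')\ge s_v$ if the leaves $t,t'$ descend from different children of $v$;
- $s_c\le s_v/16$ if the inner node $c$ is a child of $v$.

Its *diameter* is that of its set of leaves. Its *size* is

$$\min_{t}\ \sum_{v\prec t}(s_v\log K_v)^{1/2},$$

where $t$ runs over the leaves and $v\prec t$ means that $v$ is a strict ancestor of $t$.

We use the tree form of the majorizing measure theorem, applied to the metric $\sqrt\rho$.

**Theorem 2.5** (Talagrand [20, §3.1]). *There is a universal constant $C_0$ with the following property. If all separated trees in a finite metric space $A$ have size at most $\eta$, then there are sets $A_k\subset A$ with $1\le|A_k|\le2^{2^k}$ and*

$$\sum_{k\ge0}\big(2^k\rho(t,A_k)\big)^{1/2}\le C_0\eta\quad\text{for all }t\in A.$$

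## 3 Finite Reduction of a Semi-infinite Inequality System

We construct one random perturbation that works for every right-hand side.

**Proposition 3.1.** *Let $S\subset T$ be nonempty, closed and thin. There is a random function $W\in C(T)$ such that, for every bounded usc $b$ and every $L>0$, almost surely $E_L(b+W)$ has no accumulation point in $S$.*

*Proof.* We may assume that $\operatorname{diam}T\le1$. Take $T_k$ as in Definition 2.2 and put

$$r_k(t):=\max\{\rho(t,T_k),4^{-k}\},\qquad \tau_p:=4\sup_{t\in S}\sum_{k\ge p}(2^kr_k(t))^{1/2}.$$

Then $\tau_0<\infty$ and $\tau_p\to0$.

*i) Cells.* For $k\ge1$, $z\in T_k$ and $0\le j\le2k$, define a *cell of level $k$* and its *core* by

$$U=\{t\mid\rho(t,z)\le2^{1-j},\ r_k(t)\ge2^{-j-2}\},$$

$$U^*=\{t\mid\rho(t,z)\le2^{-j},\ r_k(t)\ge2^{-j-1}\}.$$

The cores of level $k$ cover $T$: given $t$, choose a nearest $z\in T_k$ and the integer $j$ with $2^{-j-1}<r_k(t)\le2^{-j}$. With $d(U):=2^{2-j}$ we have

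$$\operatorname{diam}U\le d(U)\le16\,r_k(t)\quad\text{for all }t\in U. \tag{3.1}$$

Choose a continuous $\varphi_U:T\to[0,1]$ equal to $1$ on $U^*$ and to $0$ outside $U$. The only cell of level $0$ is $T$, with $d(T):=1$.

*ii) A tree of cells.* A node of depth $k$ is a word $v=(U_0,\dots,U_k)$, where $U_i$ has level $i$. The root is $(T)$. Put

$$D_v:=U_0\cap\dots\cap U_k,\qquad d_v:=d(U_k),\qquad \varphi_v:=\varphi_{U_k},$$

$$\alpha_v:=(2^kd_v)^{1/2},\qquad\theta_v:=(2^{-k}d_v)^{1/2}.$$

If $D_v$ meets $S$, the children of $v$ are all its extensions by a cell of level $k+1$. Otherwise $v$ is *terminal*. A *branch* is a maximal path from the root, finite or infinite.

Let $v_0,\dots,v_m$ be a path of nonterminal nodes starting at the root. Applying (3.1) at a point of $D_{v_m}\cap S$ gives

$$\sum_{k=p}^m\alpha_{v_k}\le\tau_p. \tag{3.2}$$

*iii) The perturbation.* Attach independent exponential variables $\xi_c$ of mean $1$ to the nodes other than the root. For a branch $B$, put

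$$W_B(t):=\sum_{(v,c)}\big(\theta_v\xi_c+\log\varphi_c(t)\big),\qquad W(t):=\sup_BW_B(t).$$

The sum runs over the parent–child pairs of $B$, and $\log0=-\infty$.

There are at most $\exp(C2^k)$ nodes of depth $k+1$. By the Borel–Cantelli lemma, almost surely there is $M<\infty$ such that $\xi_c\le M2^k$ for all $k$ and all these nodes. Thus $\theta_v\xi_c\le M\alpha_v$.

Define $W^{(p)}$ like $W$, with the branches cut at depth $p$. Any path can be prolonged by cells whose cores contain a given point. This and (3.2) give

$$0\le W^{(p)}\le W\le W^{(p)}+M\tau_p.$$

Each $W^{(p)}$ is continuous, so $W\in C(T)$. Moreover, $B\mapsto W_B(t)$ is usc on the compact space of branches, so the supremum is attained. If $W_B(t)=W(t)$, then $t\in D_v$ for every $v\in B$.

*iv) Active nodes.* Fix $b$ and $L$, and put $u:=b+W$. Call a node *active* if it lies on a branch $B$ with $W_B(t)=W(t)$ for some $t\in E_L(u)$. This event is the projection of a Borel set, hence measurable for the completed probability. The parent of an active node is active, and an active nonterminal node has an active child. We claim that

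$$\sum_{c\text{ child of }v}\mathbb P(c\text{ is active})\le e^{3L\alpha_v}\,\mathbb P(v\text{ is active}). \tag{3.3}$$

Suppose that the child $c$ is active, as witnessed by $t$ and $B$. Increase $\xi_c$ by $3L\alpha_v$ and mark the new functions with a prime. Since $\theta_v\alpha_v=d_v$, the branches through $c$ gain $3Ld_v$, and the others are unchanged. Therefore $u'\le u+3Ld_v$, with equality at $t$. So $t$ and $B$ still witness that $c$ is active.

Suppose that another child of $v$ is now active, as witnessed by $t_1$ and $B_1$. Then

$$u'(t_1)=b(t_1)+W_{B_1}(t_1)\le u(t_1)\le u(t)+L\rho(t,t_1),$$

$$u(t)+3Ld_v=u'(t)\le u'(t_1)+L\rho(t,t_1).$$

These inequalities give $3d_v\le2\rho(t,t_1)$, which is impossible because $t,t_1\in D_v$.

The shift multiplies probabilities by $e^{-3L\alpha_v}$. Hence

$$\mathbb P(c\text{ is the only active child of }v)\ge e^{-3L\alpha_v}\,\mathbb P(c\text{ is active}).$$

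The events on the left are disjoint and imply that $v$ is active. This proves (3.3).

*v) Counting.* Let $\mathcal V_p$ consist of the nodes of depth $p$ and the terminal nodes of smaller depth. Induction on $p$, using (3.3), gives

$$\sum_{c\in\mathcal V_p}\exp\Big(-3L\sum_{v\prec c}\alpha_v\Big)\,\mathbb P(c\text{ is active})\le1.$$

By (3.2), the number of active nodes in $\mathcal V_p$ has expectation at most $e^{3L\tau_0}$. This number is nondecreasing in $p$. So, almost surely, only finitely many branches consist of active nodes.

The sets $\bigcap_{v\in B}D_v$ associated with these branches cover $E_L(u)$. For an infinite branch, $d_v\to0$ by (3.2), so the set has at most one point. For a finite branch, it is closed and disjoint from $S$. The conclusion follows. □

**Theorem 3.2.** *If $T$ is countably thin, there is a random $W\in C(T)$ such that, for every bounded usc $b$, almost surely all the sets $E_L(b+W)$, $L>0$, are finite.*

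*Proof.* Write $T=\bigcup_iS_i$ with $S_i$ nonempty, closed and thin. Take independent functions $W_i$ from Proposition 3.1. Choose $c_i>0$ with $\mathbb P(c_i\|W_i\|>2^{-i})\le2^{-i}$. Then $W:=\sum_ic_iW_i$ converges uniformly, almost surely.

Fix $i$ and an integer $L$, and condition on the $W_j$ with $j\ne i$. With $b':=b+\sum_{j\ne i}c_jW_j$ we have

$$E_L(b+W)=E_{L/c_i}(b'/c_i+W_i).$$

Almost surely this set has no accumulation point in $S_i$. This holds for all $i$, so the compact set $E_L(b+W)$ is finite. □

As in [13], one may wish to allow index sets without a topology. Let $T$ be any set with a totally bounded pseudometric $\rho$, and let $\iota:T\to\widehat T$ be the natural map into its metric completion. A family satisfying (1.1) extends to $\widehat T$ by continuity. For $b\in\ell^\infty(T)$, define the usc function

$$\widehat b(\tau):=\lim_{\delta\downarrow0}\ \sup\{b_t\mid\rho(\iota t,\tau)<\delta\},\qquad\tau\in\widehat T.$$

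Each inequality $f_\tau(x)\ge\widehat b(\tau)$ is a uniform limit of inequalities of $\sigma$. We call it a *limit inequality*.

**Corollary 3.3.** *Suppose that $\widehat T$ is countably thin. Then, for almost every $b\in\ell^\infty(T)$ and every family satisfying (1.1), $\sigma$ has the same residual function as a finite system of its limit inequalities. If $T$ is a compact space and $\rho$ is continuous, the same holds for almost every $b\in C(T)$, with a finite subsystem of $\sigma$.*

*Proof.* The map $b\mapsto\widehat b$ is nonexpansive, and it sends $b+W\circ\iota$ to $\widehat b+W$ whenever $W\in C(\widehat T)$. By Theorem 3.2 and Lemma 2.1(ii), the law of $W\circ\iota$ shows that all $E_L(\widehat b)$ are finite for almost every $b$. By Lemma 2.1(i),

$$\sup_{t\in T}(b_t-f_t(x))=\max_{\tau\in\widehat T}\big(\widehat b(\tau)-f_\tau(x)\big)=\max_{\tau\in E_L(\widehat b)}\big(\widehat b(\tau)-f_\tau(x)\big).$$

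In the compact case $W\circ\iota$ is continuous, and $\widehat b(\tau)$ is the maximum of $b$ on the nonempty compact set $\iota^{-1}(\tau)$. □

## 4 Characterization of the Index Spaces

We now show that no perturbation works if $T$ is not countably thin. The first step produces near ties on a single tree, against any function of small oscillation.

**Lemma 4.1.** *Let $A$ be the set of leaves of a separated tree of size $\eta>0$, and suppose that $\operatorname{diam}A\le\omega\le\eta^2/2000$. There is a random $\beta:A\to[-2\omega,0]$ such that, for every $w:A\to\mathbb R$ with $\max w-\min w\le\omega$:*

*(a) almost surely, $w+\beta$ has a unique maximizer $t$;*

*(b) with probability at least $1/2$, some $t'\ne t$ satisfies $(w+\beta)(t')\ge(w+\beta)(t)-\rho(t,t')/8$.*

*Proof.* Write $h_v:=\log K_v$ and $a_v:=(s_vh_v)^{1/2}$. Note that $s_v\le\omega$.

*i) Pruning.* Moving down from the root, keep an inner node $v$ if $h_v\ge3$ and $h_v\ge2h_{v'}$ for every kept ancestor $v'$. Otherwise replace the subtree at $v$ by the subtree at one of its children.

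On a surviving branch, the nodes removed before the first kept node contribute at most $\frac43\sqrt{3\omega}\le3\sqrt\omega$ to $\sum a_v$. Those removed after a kept node $v$, and before the next kept node if there is one, contribute at most $\sqrt2\,a_v(4^{-1}+4^{-2}+\cdots)\le a_v/2$. So every leaf $t$ of the pruned tree satisfies

$$\sum_{v\prec t}a_v\ge\tfrac23(\eta-3\sqrt\omega)\ge\frac\eta2,\qquad\sum_{v\prec t}\frac1{K_v}\le\sum_{l\ge0}e^{-3\cdot2^l}\le\frac14. \tag{4.1}$$

From now on we work with the pruned tree, whose set of leaves is $A'\subset A$.

*ii) Nested logit noise.* Put $\kappa:=4\omega/\eta$ and $\lambda_v:=\kappa(s_v/h_v)^{1/2}$. These numbers decrease strictly along branches, and

$$\lambda_vh_v=\kappa a_v,\qquad s_v/\lambda_v=a_v/\kappa.$$

We use the known representation of the nested logit model by stable laws (see [6]). Take the following independent variables:

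- for each leaf $t$, a variable $\Gamma_t$ with $\mathbb P(\Gamma_t\le y)=\exp(-e^{-y})$;
- for each inner node $c$ with parent $v$, a positive stable variable $Z_c$ with $\mathbb Ee^{-xZ_c}=\exp(-x^{\lambda_c/\lambda_v})$, $x\ge0$.

Set $Z_o:=1$ at the root $o$. If $v(t)$ is the parent of $t$, define

$$\zeta(t):=\lambda_{v(t)}\Gamma_t+\sum_{v\prec t}\lambda_v(\log Z_v-h_v).$$

For any $w:A'\to\mathbb R$, put $I_t:=w(t)$ at the leaves and

$$I_v:=\lambda_v\log\Big(\frac1{K_v}\sum_{c\text{ child of }v}e^{I_c/\lambda_v}\Big).$$

Say that a variable has law $G(I,\lambda)$ if its distribution function is $\exp(-e^{(I-y)/\lambda})$. Adding the independent term $\lambda_c\log Z_c$ to a variable of law $G(I_c,\lambda_c)$ gives law $G(I_c,\lambda_v)$. Taking the maximum of independent variables with these laws over the children of $v$, and subtracting $\lambda_vh_v$, gives law $G(I_v,\lambda_v)$. By induction, $\max(w+\zeta)$ has law $G(I_o,\lambda_o)$.

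Thus $\mathbb E\max(w+\zeta)-I_o$ does not depend on $w$. The maximizer is almost surely unique, because the $\Gamma_t$ have densities. Differentiating with respect to $w(t)$, we find that $t$ is the maximizer with probability

$$\pi(t)=\prod_{v\prec t}p_v,\qquad p_v=p_v(t):=\frac{e^{(I_c-I_v)/\lambda_v}}{K_v}, \tag{4.2}$$

where $c$ is the child of $v$ leading to $t$.

*iii) The choice of children is spread out.* Assume now that $w$ has oscillation at most $\omega$. Since $I_o\ge\min w$, telescoping gives

$$\sum_{v\prec t}\lambda_v\log(K_vp_v)=w(t)-I_o\le\omega.$$

By (4.1), it follows that

$$\sum_{v\prec t}\lambda_v\log(1/p_v)\ge\kappa\eta/2-\omega=\kappa\eta/4.$$

Call $t$ *typical* if $p_v\ge K_v^{-2}$ for all $v\prec t$. At a node $v$, the children violating this bound have total conditional probability at most $1/K_v$. So, by (4.1), the atypical leaves have total $\pi$-mass at most $1/4$.

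Convexity gives $\log(1/p)\le3h_v(1-p)$ for $p\in[K_v^{-2},1]$. Therefore every typical leaf satisfies

$$\sum_{v\prec t}a_v(1-p_v)\ge\eta/12. \tag{4.3}$$

*iv) Large margins are unlikely.* Let $\mathcal S_t$ be the event that

$$(w+\zeta)(t')<(w+\zeta)(t)-\rho(t,t')/8\quad\text{for all }t'\in A'\setminus\{t\}.$$

Define $w^t$ by adding $s_v/8$ to $w(t')$ for each $t'\ne t$, where $v$ is the last common ancestor of $t$ and $t'$. On $\mathcal S_t$, the leaf $t$ maximizes $w^t+\zeta$.

Fix $v\prec t$ and replace $w$ by $w^t$. The value $I_c$ increases by exactly $s_v/8$ for the children of $v$ not leading to $t$, and by at most $s_v/128$ for the remaining child. With $x_v:=s_v/(16\lambda_v)=a_v/(16\kappa)$, the new factor in (4.2) is therefore at most

$$\frac{p_v}{p_v+(1-p_v)e^{x_v}}\le p_v\,e^{-(1-p_v)x_v},$$

by convexity of the exponential. Hence $\mathbb P(\mathcal S_t)\le\pi(t)$ for all $t$. For typical $t$, (4.3) improves this to $\mathbb P(\mathcal S_t)\le\pi(t)e^{-\eta/(192\kappa)}$. Consequently,

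$$\sum_t\mathbb P(\mathcal S_t)\le\frac14+e^{-\eta^2/(768\omega)}\le\frac12.$$

*v) Truncation.* Put $\beta:=\max\{\zeta-\max\zeta,-2\omega\}$ on $A'$, and $\beta:=-2\omega$ on $A\setminus A'$. Since $\max(w+\beta)\ge\min w$, no point with $\beta=-2\omega$ maximizes $w+\beta$. So $w+\beta$ and $w+\zeta$ have the same maximizer. The truncation can only reduce its lead over the other points of $A'$. This proves (a) and (b). □

We call $T$ *thick* if it has a nonempty subset $T'$ with the following property: for every nonempty relatively open $G\subset T'$ there is $\eta>0$ such that $G$ contains separated trees of size at least $\eta$ and of arbitrarily small diameter.

Let $\mathcal N$ be the set of those $u\in C(T)$ that have a unique maximizer $t^*$, and for which there are points $t'\ne t^*$ arbitrarily close to $t^*$ with

$$u(t')\ge u(t^*)-\tfrac12\rho(t',t^*). \tag{4.4}$$

**Proposition 4.2.** *If $T$ is thick, then $\mathcal N$ is not shy in $C(T)$.*

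*Proof.* Given a Radon probability $\mu$ on $C(T)$, we find $b\in C(T)$ such that $b+w\in\mathcal N$ for all $w$ in a set of positive measure. By conditioning, we may assume that $\mu$ is carried by a compact set $\mathcal K$. Let $\Omega$ be a continuous increasing modulus of continuity for all $w\in\mathcal K$, with $\Omega(0)=0$ and $\Omega(r)\ge r$.

*i) An inductive construction.* We define finite sets $A_j\subset T'$, functions $b_j:A_j\to\mathbb R$, numbers $\varepsilon_j>0$, and points $z_j(w)\in A_j$ depending measurably on $w$. Start with a singleton $A_0=\{z_0\}$, $b_0=0$ and $\varepsilon_0=1$.

For each $z\in A_j$, thickness provides a separated tree, of size $\eta_z>0$ and with set of leaves $B_z$, such that

$$B_z\subset\{t\in T'\mid\Omega(2\rho(t,z))<\varepsilon_j\},\qquad\omega_z:=\Omega(\operatorname{diam}B_z)\le\eta_z^2/2000.$$

The choice of $\varepsilon_j$ below makes these sets disjoint. Take $\beta_z$ from Lemma 4.1 with $\omega=\omega_z$. Put $A_{j+1}:=\bigcup_zB_z$ and $b_{j+1}:=b_j(z)+\beta_z$ on $B_z$. Since $\omega_z\le\varepsilon_j$, for $t\in B_z$ and $w\in\mathcal K$ we have

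$$\rho(t,z)\le\varepsilon_j,\qquad|(b_{j+1}+w)(t)-(b_j+w)(z)|\le3\varepsilon_j. \tag{4.5}$$

By Lemma 4.1 and Fubini's theorem, we can fix realizations of the $\beta_z$ with two properties:

- for $\mu$-almost every $w$, the function $b_{j+1}+w$ has a unique maximizer $z_{j+1}(w)$ on $B_{z_j(w)}$;
- the set $\mathcal D_j$ of those $w$ for which the near tie of Lemma 4.1(b) occurs in $B_{z_j(w)}$ has measure at least $1/2$.

Choose $\varepsilon_{j+1}\le\varepsilon_j/2$ so that distinct points of $A_{j+1}$ are at least $100\varepsilon_{j+1}$ apart. Take it also so small that, outside a set of measure at most $2^{-j-3}$, the point $z_{j+1}(w)$ leads all other points of $B_{z_j(w)}$ by more than $12\varepsilon_{j+1}$.

Since $\mu(\limsup_j\mathcal D_j)\ge1/2$, there is a set of measure at least $1/4$ whose elements have all these leads and belong to infinitely many $\mathcal D_j$. Call these elements *good*.

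*ii) Passage to the limit.* A *chain* is a sequence $\chi=(t_j)$ with $t_0=z_0$ and $t_{j+1}\in B_{t_j}$. By (4.5), the limits $t_\chi:=\lim_jt_j$ and $b_\chi:=\lim_jb_j(t_j)$ exist and are continuous on the compact space of chains. For $w\in\mathcal K$, the number $V(\chi):=b_\chi+w(t_\chi)$ satisfies

$$|V(\chi)-(b_j+w)(t_j)|\le6\varepsilon_j,\qquad\text{and}\qquad\rho(t_\chi,t_j)\le2\varepsilon_j. \tag{4.6}$$

Define $b\in C(T)$ by

$$b(t):=\max_\chi\big(b_\chi-2\Omega(\rho(t,t_\chi))\big).$$

Then

$$(b+w)(t)\le\max_\chi\big(V(\chi)-\Omega(\rho(t,t_\chi))\big),\qquad(b+w)(t_\chi)\ge V(\chi). \tag{4.7}$$

Let $w$ be good, and put $\chi^*:=(z_j(w))$. Comparing any other chain with $\chi^*$ at the first place where they differ, we see from (4.6) that $\chi^*$ is the only maximizer of $V$. By (4.7), $t^*:=t_{\chi^*}$ is the only maximizer of $b+w$, and the maximum is $V(\chi^*)$.

If $w\in\mathcal D_j$, take a point $z'$ nearly tied with $z_{j+1}(w)$ and a chain $\chi$ through $z'$. Put $\Delta:=\rho(z',z_{j+1}(w))$, so that $\Delta\ge100\varepsilon_{j+1}$. By (4.6),

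$$V(\chi)\ge V(\chi^*)-\frac\Delta8-12\varepsilon_{j+1}\ge V(\chi^*)-\frac\Delta4,\qquad\frac\Delta2\le\rho(t_\chi,t^*)\le4\varepsilon_j.$$

So $t'=t_\chi$ satisfies (4.4) for $u=b+w$. This happens for infinitely many $j$, and hence $b+w\in\mathcal N$. □

**Lemma 4.3.** *If $T$ is not countably thin, then it is thick.*

*Proof.* Let $T'$ be the set of points with no countably thin neighborhood. By the Lindelöf property, $T\setminus T'$ is countably thin. Therefore $T'\ne\emptyset$, and no nonempty relatively open $G\subset T'$ is thin.

Suppose that such a $G$ admits no $\eta$ as in the definition of thickness. Then, for each $j\ge1$, we can split $G$ into finitely many sets, say $n_j$, in each of which all separated trees have size at most $1/j$.

Let $H$ be one of these sets. Apply Theorem 2.5 to an increasing sequence of finite subsets with dense union in $H$. By compactness of $T$ and a diagonal argument, the resulting sets $A_k$ converge, along a subsequence, to sets $T_k^H\subset T$ with at most $2^{2^k}$ points. Passing to the limit in the partial sums gives

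$$\sum_k\big(2^k\rho(t,T_k^H)\big)^{1/2}\le C_0/j\quad\text{for all }t\in H.$$

Choose $k_1<k_2<\cdots$ with $n_1+\dots+n_j\le2^{2^{k_j}}$. For $k\ge k_1$, let $T_{k+1}$ be the union of the sets $T_k^H$ from all stages $j$ with $k_j\le k$. Then $|T_{k+1}|\le2^{2^{k+1}}$. Let $T_0,\dots,T_{k_1}$ be singletons. On $G$, the terms of (1.2) with $k>k_j$ add up to at most $\sqrt2\,C_0/j$. So $G$ is thin, a contradiction. □

**Theorem 4.4.** *For a compact metric space $(T,\rho)$, the following statements are equivalent:*

*(i) $T$ is countably thin.*

*(ii) For almost every $b\in C(T)$, all the sets $E_L(b)$, $L>0$, are finite.*

*(iii) Almost every $b\in C(T)$ has this property: for every set $X$ and every family $(f_t)$ on $X$ that is Lipschitz in $t$, the system $\sigma$ has the same residual function as a finite subsystem.*

*(iv) For every jointly continuous family $(f_t)$ on $\mathbb R^2$ that is $1$-Lipschitz in $t$, and for almost every $b\in C(T)$, the system $\sigma$ has the same solution set as a finite subsystem.*

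*Proof.* Theorem 3.2 and Lemma 2.1 give (i) ⇒ (ii) ⇒ (iii), and (iii) ⇒ (iv) is clear.

To prove (iv) ⇒ (i), consider first a family $(h_t)$ of nonnegative functions such that

$$\text{for all }t\ne t'\text{ there is }y\text{ with }h_{t'}(y)=0\text{ and }h_t(y)\ge\rho(t,t'). \tag{4.8}$$

We claim that, if $b\in\mathcal N$, no finite $J\subset T$ gives the same function $\max_t(b_t-h_t)$ as $T$. Indeed, take $t'$ as in (4.4), with $\delta:=\rho(t',t^*)$ so small that $b_t\le b_{t^*}-\delta$ on $J\setminus\{t^*\}$. Apply (4.8) to $t^*$ and $t'$. Then

$$\max_{t\in J}(b_t-h_t(y))\le b_{t^*}-\delta<b_{t'}-h_{t'}(y).$$

Now let $q$ map the Cantor set continuously onto $T$, and put $h_t(y):=\rho(t,q(y))$. Extend $h_t$ affinely across the gaps of the Cantor set, and by constants outside $[0,1]$. This family is nonnegative, jointly continuous and $1$-Lipschitz in $t$, and it satisfies (4.8).

For $f_t(x_1,x_2):=x_2+h_t(x_1)$, the solution set of $\sigma$ is the epigraph of $\max_t(b_t-h_t)$. By the claim, no finite subsystem defines it when $b\in\mathcal N$. If (i) fails, then $\mathcal N$ is not shy by Lemma 4.3 and Proposition 4.2, so (iv) fails. □

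By Proposition 2.3, Corollary 3.3 applies to every family bounded in $C^{n,\alpha}([0,1]^n)$ with $\alpha>0$. The next example shows that $C^n$ is not enough.

**Example 4.5.** For $k=4,8,12,\dots$, put $m_k:=\lfloor2^{nk}/k^2\rfloor$ and $s_k:=2^{-nk}/\log k$. Let $T:=\prod_k\{0,1\}^{m_k}$, with $\rho(t,t'):=s_k$ when $k$ is the first level at which $t$ and $t'$ differ.

Varying only the levels between $p$ and $q$ gives a separated tree of diameter $s_p$ and size

$$\sum_{p\le k\le q}(s_km_k\log2)^{1/2}\ \ge\ c\sum_{p\le k\le q}\frac1{k\sqrt{\log k}},$$

where $c>0$ is a constant. The last sum is unbounded in $q$, so $T$ is thick.

Since $\sum_k2/k^2<1$, we can place in $[0,1]^n$ pairwise disjoint open dyadic cubes $Q(k,i,e)$ of side $2^{-k}$, for $1\le i\le m_k$ and $e\in\{0,1\}$. Let $\phi_{k,i,e}\ge0$ be rescaled copies of one smooth bump, supported in these cubes and equal to $1$ at their centers. Put

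$$f_t:=\sum_ks_k\sum_{i=1}^{m_k}\phi_{k,i,t_{k,i}}.$$

The supports are disjoint, and the terms of level $k$ have $C^n$ norm $O(1/\log k)$. So $t\mapsto f_t$ is continuous from $T$ into $C^n([0,1]^n)$. The centers of the cubes provide the points required in (4.8). Hence, for all $b$ in the non-shy set $\mathcal N$, no finite subsystem has the same residual function as $\sigma$.

**Remark 4.6.** Prevalence cannot be replaced by Baire category in Theorem 4.4(ii). Suppose that $T$ has no isolated points. Truncation from above shows that the functions $b$ with infinitely many maximizers are dense. If $\|u-b\|\le\delta$ and $z$ maximizes $b$, then every maximizer of $u-\rho(\cdot,z)$ lies in $E_1(u)$ and within $2\delta$ of $z$. So, for each $m$, we have $|E_1(u)|\ge m$ on a dense open set. Thus $E_1(u)$ is infinite for all $u$ in a residual set.

## 5 Metric Regularity and Error Bounds

In this section $T$ is an arbitrary set, and $X\subset\mathbb R^n$ is a closed convex polyhedron, such as $\mathbb R^n$ or $\mathbb R^n_+$. We consider constraints

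$$f_t(x)=\Psi(g_t(x)),\qquad g_t:\mathbb R^n\to\mathbb R^m.$$

Here $\Psi:\mathbb R^m\to\mathbb R$ is continuous and piecewise affine, with finitely many pieces $\ell_1,\dots,\ell_q$.

**Theorem 5.1.** *Suppose that, for some $\alpha\in(0,1]$, the family $(g_t)$ is bounded in $C^{n,\alpha}$ on every cube. Then almost every $b\in\ell^\infty(T)$ has the following properties.*

*(i) On each bounded set, $\sigma$ has the same residual function as a finite system of limit inequalities.*

*(ii) For every $z\in F$ there are $\kappa,\delta>0$ such that*

$$\operatorname{dist}(y,F')\le\kappa\,\sup_{t\in T}\big(b'_t-\Psi(g'_t(y))\big)^+ \tag{5.1}$$

*whenever $y\in X$, $\|y-z\|<\delta$, $\|b'-b\|<\delta$, and $\sup_t\|g'_t-g_t\|_{C^1}<\delta$ on the unit ball about $z$. Here $F'$ is the solution set in $X$ of $\{\Psi(g'_t(x))\ge b'_t,\ t\in T\}$.*

For $g'=g$, (5.1) is metric regularity as in [13, Definition 5.1].

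*Proof.* Fix an integer $R$ and put $Q:=[-R-1,R+1]^n$. Give $T$ the pseudometric $\rho(t,t'):=\sup_Q\|g_t-g_{t'}\|$. The completion $\widehat T$ is the uniform closure of the family. It is bounded in $C^{n,\alpha}(Q)$, so it is compact and thin, and convergence in it implies convergence in $C^1(Q)$. The family $(f_t)$ satisfies (1.1) on $Q$, with $L$ a Lipschitz constant of $\Psi$. Corollary 3.3, applied for every $R$, gives (i). We prove (ii) in three steps.

*i) A sufficient condition.* Say that $(z,b)$ satisfies (D) if there are $d\in\mathbb R^n$ and $\varepsilon\in(0,1]$ such that, for all $x\in X$ with $\|x-z\|\le\varepsilon$, we have $x+[0,\varepsilon]d\subset X$ and

$$\left.\begin{array}{r}f_t(x)\le b_t+\varepsilon\\ |\ell_j(g_t(x))-f_t(x)|\le\varepsilon\end{array}\right\}\ \Longrightarrow\ \nabla(\ell_j\circ g_t)(x)\cdot d\ge2. \tag{5.2}$$

We show that (D) implies (5.1) when $z\in F$. Let $e$ be the supremum in (5.1). The $f_t$ are uniformly Lipschitz near $z$, so $e=O(\delta)$. For small $\delta$, the segment $y+[0,e]d$ therefore lies in $X$ and within $\varepsilon$ of $z$.

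The function $\gamma_t(\theta):=\Psi(g'_t(y+\theta d))-b'_t$ is Lipschitz on $[0,e]$. Where its derivative exists, it is the derivative of an active piece. For small $\delta$, (5.2) shows that this derivative is at least $1$ almost everywhere on $\{\gamma_t\le0\}$. Since $\gamma_t(0)\ge-e$, we get $\gamma_t(e)\ge0$ for all $t$. Thus $y+ed\in F'$, and (5.1) holds with $\kappa=1+\|d\|$.

Condition (D) is open in $(z,b)$, and the relation $z\in F$ is closed. So the set $\mathcal O_R$ of those $b$ for which (D) holds at all $z\in F\cap[-R,R]^n$ is open. It remains to prove that each $\mathcal O_R$ is prevalent.

*ii) A finite Sard argument.* Fix $b\in\ell^\infty(T)$. Take $W$ from Theorem 3.2 for $\widehat T$, and an independent number $r$ uniformly distributed on $[0,1]$. We show that $b^*:=b+W\circ\iota+r$ belongs to $\mathcal O_R$ almost surely.

Put $u:=\widehat b+W$, and fix $W$ such that $E_L(u)$ is finite. The functions

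$$\psi_{\tau j}:=\ell_j\circ g_\tau-u(\tau),\qquad\tau\in E_L(u),\quad1\le j\le q,$$

form a finite family of class $C^n$ that does not depend on $r$. We claim that almost every $r$ has the following property. If $z\in\operatorname{int}Q$ lies in the relative interior of a face $\Phi$ of $X$, there is $d$ parallel to $\Phi$ with

$$\nabla\psi_{\tau j}(z)\cdot d>2\quad\text{whenever }\psi_{\tau j}(z)=r. \tag{5.3}$$

The argument is the usual one for finite families (compare [2, 19]). If no such $d$ exists, Gordan's theorem gives functions $\psi_0,\dots,\psi_l$ of the family, equal to $r$ at $z$, whose gradients along $\Phi$ have $0$ in their convex hull. If $l$ is minimal, these gradients are affinely independent.

The points of $\operatorname{int}Q$ in the relative interior of $\Phi$ at which $\psi_0=\dots=\psi_l$, with affinely independent gradients along $\Phi$, form a $C^n$ manifold of dimension at most $n$. The point $z$ is critical for the restriction of $\psi_0$ to this manifold, and its critical value is $r$. The critical values of a real $C^n$ function on such a manifold form a null set [16]. Only finitely many manifolds occur, so the claim follows.

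*iii) Back to the full system.* Take such an $r$, a point $z\in[-R,R]^n$ feasible for $b^*$, and $d$ as in (5.3). Since $X$ is a polyhedron and $d$ is parallel to $\Phi$, the inclusion in (D) holds for small $\varepsilon$.

Suppose that (5.2), with $b^*$ in place of $b$, fails for every $\varepsilon$. By compactness of $\widehat T$ we obtain $\tau$ and $j$ with

$$\ell_j(g_\tau(z))=f_\tau(z)\le u(\tau)+r,\qquad\nabla(\ell_j\circ g_\tau)(z)\cdot d\le2.$$

Feasibility gives $f_{\tau'}(z)\ge u(\tau')+r$ for all $\tau'\in\widehat T$. So $\tau$ maximizes $\tau'\mapsto u(\tau')-f_{\tau'}(z)$, and $\tau\in E_L(u)$ by Lemma 2.1. Moreover, $\psi_{\tau j}(z)=r$. This contradicts (5.3). Hence $b^*\in\mathcal O_R$. □

**Corollary 5.2.** *Let $T$ be any set, and let $(a_t)$ and $(c_t)$ be bounded families in $\mathbb R^n$. For almost every $b\in\ell^\infty(T)$:*

*(a) the two-sided max-type system*

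$$\Big\{\max_ia_{ti}x_i\ge\max_ic_{ti}x_i+b_t,\ t\in T\Big\}$$

*in $\mathbb R^n_+$ is equivalent, on each bounded set, to a finite system of the same kind, and it is metrically regular at every solution;*

*(b) the solution set of the linear system $\{a_t\cdot x\ge b_t,\ t\in T\}$ meets every polytope in a polytope, possibly empty.*

*Proof.* Apply Theorem 5.1. For (a), take $g_t(x):=((a_{ti}x_i)_i,(c_{ti}x_i)_i)$, and let $\Psi$ be the difference of the two maxima. For (b), take $g_t(x):=a_t\cdot x$, and let $\Psi$ be the identity. In both cases the limit inequalities have the same form as the original ones. □

**Remark 5.3.** The systems of [13] with bounded coefficients are the case $a_t\ge\mathbf 0$, $c_t=\mathbf 0$, $b_t\ge0$ of (a). Part (a) includes the solutions on the boundary of the orthant, and it needs no lower bound on the nonzero coefficients. It also applies when $c_t\ne\mathbf 0$, where the solution set need not be co-normal and the monotonicity arguments of [13] are not available.
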